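\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hS}{\hat S}
\newcommand{\bS}{\bar S}
\newcommand{\Vsm}{V_{\rm sm}}

\begin{document}
\title{The price of anticipation in nonlinear filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much accuracy a filter can lose when the signal depends, in an unknown way, on the whole path of the Brownian observation noise. Accuracy is measured by the time-integrated mean square error for the drift of the observation, whose $L^2$ norm is assumed to have all exponential moments. We construct a filter which uses only the law of the signal and whose error, under every such dependence, is at most $5.64$ times the optimal error for independent noise. The classical filter satisfies no bound of this kind. For anticipation of strength at most $\theta\le 1/3$ the best factor is exactly $(1+\theta)^2$, and it is achieved by dividing the gain of the Kushner--Stratonovich equation by $1+\theta$. This formula fails near full strength $\theta=1$, where the best factor lies between $4.31$ and $5.64$. For the optimal smoother, with the same benchmark, it is exactly $4$ at full strength.
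\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A standard model in filtering theory consists of a hidden state $X$ in $\RR^m$ and an observation $Z$ in $\RR^n$, related on $[0,T]$ by
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t a(X_s)\,ds+W_t,\qquad Z_t=\int_0^t h(X_s)\,ds+N_t .
\end{equation}
Here $a$ and $h$ are Lipschitz, $W$ and $N$ are standard Brownian motions, and $W$ is independent of $(X_0,N)$. In the classical theory $X_0$ is also independent of $N$, and the conditional law of $X_t$ solves the Kushner--Stratonovich equation \cite{LS}.

Following the linear example of Aase, Bjuland and \O ksendal \cite{ABO}, Lin, Liu and Tindel \cite{LLT} allowed $X_0$ to anticipate the noise. They assume that $(X_0,N)$ is jointly Gaussian and that $\rho_N(t)=\EE[N_tX_0^T]$ is of class $C^2$. We call this \emph{Gaussian anticipation}. They obtain the optimal filter from an augmented system whose coefficients are built from $\rho_N$, and they show numerically, on a radar model, that it can be far more accurate than the filter which ignores the anticipation. This raises the question studied here. \emph{How much harder can anticipation make the filtering problem, and what can be achieved by an observer who does not know the dependence?}

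For linear estimators, unknown correlations are handled by covariance bounds such as covariance intersection \cite{JU,HBH,LD}. These use only second moments, whereas the error of a nonlinear filter depends on the full joint law of signal and noise. For nonlinear filters, Duncan's theorem \cite{Du} identifies the integrated error with twice a mutual information. Its extensions to channels with feedback \cite{KZZ,WKP} let the signal depend on the past of the noise, but not on its future. Arbitrary couplings do appear in the recent papers \cite{SG,EOT}, where the largest correlation of a random vector with a Gaussian one is compared with estimation errors in an independent Gaussian channel. Our concern is the estimation error in the coupled channel itself, for which we know of no earlier comparison valid for general signal laws.

We estimate $S_t=h(X_t)$. The Markov structure plays no role, so we work with
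\begin{equation}\label{eq:obs}
Z_t=\int_0^t S_s\,ds+N_t
\end{equation}
under the following assumption, in which $\theta\in[0,1]$ bounds the \emph{strength} of the anticipation.

\begin{hyp}\label{hyp}
The signal $S$ is a random element of $\ch=L^2([0,T];\RR^n)$, whose law $\mu$ satisfies $\int e^{\lambda\|g\|}\mu(dg)<\infty$ for all $\lambda$. Possibly on another probability space,
\[
N=\theta A+\sqrt{1-\theta^2}\,B,
\]
where $A$ and $B$ are standard Brownian motions and $B$ is independent of $(S,A)$.
\end{hyp}

Nothing is assumed about the joint law of $S$ and $A$. Thus $\theta=0$ means independence, and $\theta=1$ allows every coupling of $S$ with a Brownian motion. Model \eqref{eq:model} with Gaussian anticipation always satisfies the hypothesis with $\theta=1$. It satisfies it with a given $\theta>0$ when
\[
\int_0^T\rho_N'(t)^T\rho_N'(t)\,dt\le\theta^2\,{\rm Cov}(X_0),
\]
that is, when the canonical correlations of $X_0$ and $N$ are at most $\theta$. Indeed, $X_0$ can then be realized as $\theta^{-1}\int_0^T(\rho_N')^TdA$ plus an independent Gaussian vector.

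Let
\[
V=\EE\int_0^T\big|S_t-\EE[S_t|\cf^Z_t]\big|^2dt,\qquad
\Vsm=\EE\int_0^T\big|S_t-\EE[S_t|\cf^Z_T]\big|^2dt
\]
be the optimal filtering and smoothing errors. Let $V_0$ be the value of $V$ for the same $\mu$ and an independent noise. The \emph{price of anticipation} $C(\theta)$ is the supremum of $V/V_0$ over all $n$, $T$ and all pairs $(S,N)$ with $V_0>0$ which satisfy Hypothesis~\ref{hyp}. Under that hypothesis we prove the following.

\smallskip\noindent
\emph{(i)} For $\theta\le1/3$ we have $C(\theta)=(1+\theta)^2$. The upper bound is achieved by a filter which knows only $\mu$ and $\theta$ (Theorem~\ref{thm:main}). In model \eqref{eq:model} it solves the Kushner--Stratonovich equation with the gain divided by $1+\theta$, with no augmentation of the state. The lower bound $(1+\theta)^2$ holds for every $\theta$, already for scalar models \eqref{eq:model} with Gaussian anticipation (Theorem~\ref{thm:lower}).

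\smallskip\noindent
\emph{(ii)} For $\theta>1/3$, a filter of the same type, fed with the data plus an independent Brownian motion, has error at most $(\theta+\sqrt{\theta^2+8/9})^2V_0$. In particular, a single filter has error at most $5.64\,V_0$ under every coupling, in every dimension and on every horizon (Theorem~\ref{thm:main}).

\smallskip\noindent
\emph{(iii)} The formula in (i) does not extend to all strengths: $C(1)\ge125/29>4.31$, and $C(\theta)>(1+\theta)^2$ for $\theta\ge0.93$ (Theorem~\ref{thm:strict}). The examples are high-dimensional systems of the form \eqref{eq:obs}. At $\theta=1$ the excess over $4$ is due to causality, since $\Vsm\le4V_0$ for every coupling and this constant is optimal (Theorems~\ref{thm:smooth} and~\ref{thm:lower}).

\smallskip\noindent
\emph{(iv)} The classical filter does not have the property in (ii). In scalar models \eqref{eq:model} with Gaussian anticipation of strength close to $1$, its error can be an arbitrarily large multiple of $V_0$ (Theorem~\ref{thm:classical}).

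\smallskip
We do not determine $C(\theta)$ for $\theta>1/3$. The results concern the integrated error for $S$, and not the error at a fixed time or for other functions of $X$.

The upper bounds for filtering rest on two ingredients.

\smallskip\noindent
\emph{(a)} The filter is an average of signal paths under exponential weights of total mass one. They are a continuous-time form of the second-order weights used in prediction with expert advice \cite{CMS,KE,Wi}. As in that theory, the filter can be compared with any other distribution on paths at the cost of a relative entropy.

\smallskip\noindent
\emph{(b)} We split $Z$ into $\theta A$ and two classical observations of $S$, and compare the filter with a sample from the posterior given the first of them. Integrals against $A$ are controlled by enlarging the filtration of $A$ with these two observations, rather than with $X_0$ as in \cite{LLT}. They carry finite information about $A$ even when $X_0$ does not. For a suitable splitting, the error of the posterior sample cancels against its correlation with the noise.

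\begin{notation}
We write $\la\cdot,\cdot\ra_t$ and $\|\cdot\|_t$ for the scalar product and norm of $L^2([0,t];\RR^n)$, and drop the index when $t=T$. Shannon entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D(\cdot|\cdot)$. The \emph{entropy inequality} is $\EE_P\phi\le D(P|Q)+\log\EE_Qe^\phi$.
\end{notation}

\section{Information and enlargement of filtration}

We shall read the same stochastic integral in several filtrations, so we fix a definition which involves none. Let $\phi$ have paths in $\ch$. Let $\phi^k$ be the step process whose value on each dyadic interval of generation $k$ is the average of $\phi$ over the preceding interval, and is zero on the first. For a continuous process $Y$, let $\int\phi\cdot dY$ be the limit in probability of the elementary integrals $\int_0^T\phi^k\cdot dY$, when it exists. This integral is bilinear, is determined by the joint law of $(\phi,Y)$, and is unaffected by an absolutely continuous change of measure. It exists and equals the It\^o integral whenever, in some filtration to which $\phi$ is adapted, $Y$ is a multiple of a Brownian motion plus a drift in $\ch$.

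For a Brownian motion $B$ independent of $S$, set
\[
u(s)=2\,I\Big(S;\ \sqrt s\int_0^\cdot S_t\,dt+B\Big),\qquad s\ge0 .
\]
We call $s$ the signal-to-noise ratio of this observation, or of any nonzero multiple of it. The two lemmas of this section are known.

\begin{lemma}\label{lem:u}
(a) We have $u(1)=V_0$, and $u$ is finite, nondecreasing and concave.

(b) If $Y^1,Y^2$ are such observations, with independent noises and ratios $s_1,s_2$, then $2I(S;Y^1,Y^2)=u(s_1+s_2)$.

(c) If $K$ is a discrete random variable and $S^K\in\ch$ is a function of $K$, then $u(s)\le2H(K)+s\,\EE\|S-S^K\|^2$.
\end{lemma}

\begin{proof}
By Duncan's theorem \cite{Du}, $u(s)$ is $s$ times the optimal filtering error at ratio $s$. By \cite{GSV}, $u'(s)$ is the optimal smoothing error, which is nonincreasing in $s$. This gives (a). After normalization, a rotation turns $(Y^1,Y^2)$ into an observation with ratio $s_1+s_2$ and an independent noise, which gives (b). For (c), write $I(S;Y)\le H(K)+I(S;Y|K)$ and apply Duncan's theorem conditionally on $K$.
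\end{proof}

The next statement is F\"ollmer's drift representation \cite{Fo}, applied to the conditional law of $A$ given $U$; see \cite{ADI}.

\begin{lemma}\label{lem:enl}
Let $A$ be a Brownian motion and $U$ a random element of a Polish space, with $I(U;A)<\infty$. There is a process $\alpha$, adapted to $\sigma(U)\vee\cf^A_t$, such that $A-\int_0^\cdot\alpha_t\,dt$ is a Brownian motion in this filtration and $\EE\|\alpha\|^2=2I(U;A)$. In particular,
\[
\EE\int\phi\cdot dA=\EE\la\phi,\alpha\ra
\]
for every adapted $\phi$ with $\EE\|\phi\|^2<\infty$.
\end{lemma}

If $G$ is conditionally independent of $A$ given $U$, the same $\alpha$ serves for $(U,G)$, because the conditional law of $A$ is unchanged. We use the lemma to bound a bias by an information, in the spirit of \cite{RZ}.

\section{Filtering under unknown anticipation}

\subsection{The equation with reduced gain}
Fix $\eta\in(0,1]$. Given a process $\hS$ adapted to $Z$, attach to each path $g\in\ch$ the weight
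\begin{equation}\label{eq:w}
w_t(g)=\exp\Big(\eta\int_0^t(g_s-\hS_s)\cdot(dZ_s-\hS_s\,ds)-\frac{\eta^2}2\|g-\hS\|_t^2\Big).
\end{equation}
The \emph{filter with gain $\eta$} is the solution of
\begin{equation}\label{eq:filter}
\hS_t=\frac{\int g_t\,w_t(g)\,\mu(dg)}{\int w_t(g)\,\mu(dg)}\qquad\text{for a.e. }t.
\end{equation}
For $\eta=1$ this is the Kallianpur--Striebel formula for the classical filter. We first construct $\hS$ as a functional on Wiener space.

\begin{prop}\label{prop:exist}
Let $\mu$ be as in Hypothesis~\ref{hyp}, with mean $\bar g$, and suppose that $Z$ is a Brownian motion. Then \eqref{eq:filter} has a unique $\cf^Z$-adapted solution with paths in $\ch$. It satisfies
\begin{equation}\label{eq:mass}
\int w_T(g)\,\mu(dg)=1\ \text{ a.s.},\qquad
\EE\exp\big(\|\hS-\bar g\|^2/32\big)<\infty .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: Local solution.} Take a jointly measurable version, continuous in $t$, of
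\[
\ell_t(g)=\exp\Big(\eta\int_0^tg\cdot dZ-\frac{\eta^2}2\|g\|_t^2\Big).
\]
Up to a factor which does not depend on $g$, the weight $w_t(g)$ equals $\ell_t(g)e^{-\eta(1-\eta)\la g,\hS\ra_t}$. So \eqref{eq:filter} is the pathwise Volterra equation $\hS_t=\Gamma_t(\hS)$, where
\[
\Gamma_t(v)=\frac{\int g_t\,\ell_t(g)e^{-\eta(1-\eta)\la g,v\ra_t}\mu(dg)}{\int\ell_t(g)e^{-\eta(1-\eta)\la g,v\ra_t}\mu(dg)} .
\]
Put $\ell^*(g)=\sup_t\ell_t(g)$. By Doob's $L\log L$ inequality, $\EE\ell^*(g)$ is at most a constant times $1+\|g\|^2$. Hence, almost surely,
\begin{equation}\label{eq:lstar}
\int\ell^*(g)e^{\lambda\|g\|}\mu(dg)<\infty\qquad\text{for all }\lambda .
\end{equation}
Also $\inf_t\ell_t(g)>0$ for $\mu$-a.e.\ $g$, so the denominator of $\Gamma_t(v)$ is bounded below uniformly in $t\le T$ and $\|v\|\le R$. On this ball we get
\[
|\Gamma_t(v)|\le k_R(t),\qquad|\Gamma_t(v)-\Gamma_t(v')|\le k_R(t)\,\|v-v'\|_t,
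\]
where $k_R(t)$ is a random constant times $\int|g_t|\,\ell^*(g)e^{(R+1)\|g\|}\mu(dg)$. By Minkowski's inequality and \eqref{eq:lstar}, $k_R\in L^2[0,T]$. Picard iteration on successive intervals with $\int k_R^2\le1/4$ gives a unique solution as long as $\|\hS\|_t$ stays finite. It is adapted because $\Gamma$ is causal.

\emph{Step 2: Conservation of mass.} Let $\tau=T\wedge\inf\{t:\|\hS\|_t\ge R\}$. On $[0,\tau]$, It\^o's formula gives
\begin{equation}\label{eq:dw}
dw_t(g)=\eta\,w_t(g)\,(g_t-\hS_t)\cdot(dZ_t-\hS_t\,dt).
\end{equation}
By \eqref{eq:lstar}, $\int\|w(g)(g-\hS)\|_\tau\,\mu(dg)<\infty$ almost surely. Under this condition the stochastic Fubini theorem \cite{Ve} allows us to integrate \eqref{eq:dw} against $\mu$. The right side then vanishes by \eqref{eq:filter}, so $\int w_\tau\,d\mu=1$.

\emph{Step 3: No explosion.} Jensen's inequality gives $\int\log w_\tau\,d\mu\le0$. With $y=\bar g-\hS$, this reads
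\[
\Big(1-\frac\eta2\Big)\|y\|_\tau^2\le-\int_0^\tau y\cdot dZ+\la y,\bar g\ra_\tau+\frac\eta2\int\|g-\bar g\|_\tau^2\,\mu(dg).
\]
Since $\la y,\bar g\ra_\tau\le\frac14\|y\|_\tau^2+\|\bar g\|^2$, we get $\frac14\|y\|_\tau^2\le-\int_0^\tau y\cdot dZ+m_2$, where $m_2=\int\|g\|^2d\mu$. Therefore
\[
\EE\,e^{\|y\|_\tau^2/32}\le e^{m_2/4}\,\EE\exp\Big(-\frac14\int_0^\tau y\cdot dZ-\frac1{32}\|y\|_\tau^2\Big)\le e^{m_2/4}.
\]
Letting $R\to\infty$ excludes explosion and proves \eqref{eq:mass}.
\end{proof}

Now let $Z$ be given by \eqref{eq:obs}, with $\theta<1$. Conditionally on $(S,A)$, the signal is a Cameron--Martin shift of $\sqrt{1-\theta^2}B$. So the law of $Z$ has relative entropy at most $\EE\|S\|^2/(2(1-\theta^2))$ with respect to Wiener measure. The filter is therefore well defined on this $Z$, the first identity in \eqref{eq:mass} still holds, and $\EE\|\hS\|^2<\infty$ by the entropy inequality.

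\begin{remark}
In model \eqref{eq:model}, let $\pi_t(f)$ be the integral of $f(x_t)\,w_t(h(x))$ against the law of the path $X$. Then $\hS_t=\pi_t(h)$. If $L$ is the generator of $X$ and $f\in C^2_c$, the product rule and \eqref{eq:dw} give
\[
d\pi_t(f)=\pi_t(Lf)\,dt+\eta\,\big(\pi_t(fh)-\pi_t(f)\pi_t(h)\big)\cdot\big(dZ_t-\pi_t(h)\,dt\big).
\]
This differs from the Kushner--Stratonovich equation only by the factor $\eta$.
\end{remark}

\subsection{Error bounds}
We first bound the error by a mutual information. For $\theta\in(0,1)$ put
\[
\delta=\frac\theta{1+\theta},\qquad c(\theta)=1-\frac\delta2\big(1-\sqrt\delta\big).
\]

\begin{prop}\label{prop:key}
Assume Hypothesis~\ref{hyp} with $0<\theta<1$, and let $\hS$ be the filter with gain $\eta=1/(1+\theta)$. Then
\[
\EE\|S-\hS\|^2\le(1+\theta)^2\;u\Big(\frac{c(\theta)^2}{1-\theta^2}\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: Splitting the observation.} Note that $\eta=1-\delta$, and set $\beta=(1+\eta)/2=1-\delta/2$. Let $\sigma_1,\sigma_2>0$ satisfy $\sigma_1^2+\sigma_2^2=1-\theta^2$; they are chosen in Step 3. We may assume that $N=\theta A+\sigma_1B^1+\sigma_2B^2$, where $B^1$, $B^2$ and $(S,A)$ are independent. Then
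\[
Z=Y^1+Y^2+\theta A,\qquad Y^1=\beta\int_0^\cdot S\,dt+\sigma_1B^1,\qquad Y^2=(1-\beta)\int_0^\cdot S\,dt+\sigma_2B^2 .
\]
The observations $Y^1,Y^2$ have ratios $s_1=\beta^2/\sigma_1^2$ and $s_2=(1-\beta)^2/\sigma_2^2$.

Given $\Xi=(S,A,B^1,B^2)$, draw $G$ from the conditional law of $S$ given $Y^1$. Set
\[
\bS=\EE[S|Y^1],\qquad m=\EE\|S-\bS\|^2,\qquad x^2=\EE\|\bS-\hS\|^2,\qquad\Delta=\EE\|S-\hS\|^2,
\]
with $x\ge0$. Since $\EE[G|\Xi]=\bS$ and $\EE\|G-\bS\|^2=m$, we have
\begin{equation}\label{eq:polar}
\EE\|G-\hS\|^2=x^2+m,\qquad\EE\la G-\hS,S-\hS\ra=\tfrac12(x^2+\Delta-m).
\end{equation}
The law of $(G,\Xi)$ has relative entropy $I(S;Y^1)=u(s_1)/2$ with respect to $\mu\otimes{\rm Law}(\Xi)$. Under this product measure $w_T(G)$ has mean one, by \eqref{eq:mass}. Step 2 shows that $\log w_T(G)$ is integrable, so the entropy inequality gives
\begin{equation}\label{eq:DV}
\EE\log w_T(G)\le\tfrac12u(s_1).
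\end{equation}

\emph{Step 2: The noise terms.} By \eqref{eq:w},
\begin{equation}\label{eq:logw}
\log w_T(G)=\eta\la G-\hS,S-\hS\ra+\eta\int(G-\hS)\cdot dN-\frac{\eta^2}2\|G-\hS\|^2 .
\end{equation}
The processes $B^i$ are Brownian motions in the filtration $\sigma(S,A)\vee\cf^{B^1,B^2}_t$, to which $\hS$ is adapted. So $\EE\int\hS\cdot dB^i=0$. Also $\EE\int G\cdot dB^2=0$, by independence. Next, $(G,Y^1)$ has the same law as $(S,Y^1)$, so that $\EE\int G\cdot dY^1=\beta\,\EE\|S\|^2$. Hence
\[
\sigma_1\,\EE\int G\cdot dB^1=\beta\big(\EE\|S\|^2-\EE\la G,S\ra\big)=\beta m .
\]
For the integral against $A$, take $U=(Y^1,Y^2)$. It is conditionally independent of $A$ given $S$, so $2I(U;A)\le u(s_1+s_2)$ by Lemma~\ref{lem:u}(b). The process $Z$, and with it $\hS$, is adapted to $\sigma(U)\vee\cf^A_t$, and $G$ is conditionally independent of $A$ given $U$. Lemma~\ref{lem:enl} yields
\[
\EE\int(G-\hS)\cdot dA=\EE\la G-\hS,\alpha\ra=\EE\la\bS-\hS,\alpha\ra\ge-x\sqrt{u(s_1+s_2)} .
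\]
Altogether,
\begin{equation}\label{eq:noise}
\EE\int(G-\hS)\cdot dN\ge\beta m-\theta x\sqrt{u(s_1+s_2)} .
\end{equation}

\emph{Step 3: Conclusion.} Insert \eqref{eq:polar}, \eqref{eq:logw} and \eqref{eq:noise} in \eqref{eq:DV}, and multiply by $2/\eta$:
\[
\Delta\le\frac{u(s_1)}\eta+(1+\eta-2\beta)\,m+2\theta x\sqrt{u(s_1+s_2)}-(1-\eta)\,x^2 .
\]
The coefficient of $m$ is zero by the choice of $\beta$. Maximizing over $x$ and using the concavity of $u$, we obtain
\[
\Delta\le(1+\theta)\,u(s_1)+\theta(1+\theta)\,u(s_1+s_2)\le(1+\theta)^2\,u(s_1+\delta s_2).
\]
Finally, choose $\sigma_1^2$ and $\sigma_2^2$ proportional to $\beta$ and $\sqrt\delta\,(1-\beta)$. These two numbers have sum $c(\theta)$, so $s_1+\delta s_2=c(\theta)^2/(1-\theta^2)$.
\end{proof}

For strong anticipation we dilute the data first. Let $B'$ be a Brownian motion independent of everything else. For $\kappa>1$, the process
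\[
Z'=\kappa^{-1/2}\big(Z+\sqrt{\kappa-1}\,B'\big)
\]
is an observation of $S/\sqrt\kappa$ which satisfies Hypothesis~\ref{hyp} with strength $\theta'=\theta/\sqrt\kappa<1$. Let $\hS^{(\kappa)}$ be $\sqrt\kappa$ times its filter with gain $1/(1+\theta')$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}.

(a) If $\theta\le1/3$, the filter with gain $1/(1+\theta)$ satisfies
\[
V\le\EE\|S-\hS\|^2\le(1+\theta)^2\,V_0 .
\]

(b) If $1/3<\theta\le1$ and $\kappa=\theta^2+8/9$, then
\[
V\le\EE\|S-\hS^{(\kappa)}\|^2\le\Big(\theta+\sqrt{\theta^2+8/9}\Big)^2V_0\le5.64\,V_0 .
\]

(c) If $S$ is discrete, then $V\le2(1+\theta)^2H(S)$, whatever $\theta\in[0,1]$.

The filters in (a) and (b) depend on the model only through $\mu$ and $\theta$.
\end{theorem}

\begin{proof}
The case $\theta=0$ is classical, so let $\theta>0$.

(a) Here $\delta\le1/4$. Thus $c(\theta)\le1-\delta/4$ and $c(\theta)^2\le1-\frac{31}{64}\delta$. Moreover $\theta^2=\theta(1+\theta)\delta\le\frac49\delta\le\frac{31}{64}\delta$. So $c(\theta)^2\le1-\theta^2$, and the claim follows from Proposition~\ref{prop:key} and Lemma~\ref{lem:u}(a).

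(b) For every $\kappa>1$, Proposition~\ref{prop:key} applied to $Z'$ gives
\begin{equation}\label{eq:kappa}
V\le\EE\|S-\hS^{(\kappa)}\|^2\le(\sqrt\kappa+\theta)^2\,u\Big(\frac{c(\theta')^2}{\kappa-\theta^2}\Big).
\end{equation}
The first inequality holds because $B'$ is independent of $(S,Z)$. For $\kappa=\theta^2+8/9$ we have $1/3<\theta'<1$, so the corresponding $\delta$ lies in $[1/4,1/2]$. The concave function $\delta(1-\sqrt\delta)$ is at least $1/8$ at both ends of this interval. Hence $c(\theta')^2\le(15/16)^2<8/9$, and the argument of $u$ is less than $1$. Finally $(1+\sqrt{17}/3)^2<5.64$.

(c) Use $u\le2H(S)$ in \eqref{eq:kappa}, and let $\kappa\downarrow1$.
\end{proof}

By Jensen's inequality, averaging $\hS^{(\kappa)}$ over $B'$ gives a non-randomized filter with the same bound. Neither filter uses the horizon, so the bounds hold on all intervals $[0,t]$, $t\le T$, at once.

\begin{remark}\label{rem:linear}
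In linear Gaussian models the question is elementary, by the argument behind \cite{JU,HBH}. The error of the classical Kalman--Bucy filter is $e_1+e_2$, where $e_1$ is a functional of $S$ and $e_2$ is a Wiener integral of $N$. We have $\EE\|e_1\|^2+\EE\|e_2\|^2=V_0$, and only the part $\theta A$ of the noise contributes to the cross term. So the mean square error is at most $(1+\theta)V_0$. Section~\ref{sec:sensor} shows that no such bound holds for nonlinear models.
\end{remark}

\section{Strong anticipation}

This section examines the factor $(1+\theta)^2=4$ at $\theta=1$. It is valid for smoothing and fails for filtering.

\subsection{Smoothing}

\begin{theorem}\label{thm:smooth}
For every coupling of a Brownian motion $N$ with a signal such that $\EE\|S\|^2<\infty$, we have $\Vsm\le4V_0$.
\end{theorem}

\begin{proof}
For $v\in\ch$ set $z(v)=\int e^{-\|v-g\|^2/8}\mu(dg)$ and $Q_v(dg)=z(v)^{-1}e^{-\|v-g\|^2/8}\mu(dg)$. Let $(S',N')$ be a conditionally independent copy of $(S,N)$ given $Z$. Given both pairs, draw $(G,G')$ from $Q_S\otimes Q_{S'}$. Put
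\[
k=\EE\,D(Q_S|\mu),\qquad d=\EE\|S-G\|^2,\qquad x=\big(\EE\|G-G'\|^2\big)^{1/2}.
\]
Then $8k+d=-8\,\EE\log z(S)$, which is finite by Jensen's inequality.

The information between $(G,G')$ and either of $N$, $N'$ is at most $\EE\,D(Q_S\otimes Q_{S'}|\mu\otimes\mu)=2k$. Since $\int_0^\cdot(S-S')\,dt=N'-N$, Lemma~\ref{lem:enl} gives
\[
\EE\la G-G',S-S'\ra=\EE\int(G-G')\cdot dN'-\EE\int(G-G')\cdot dN\le4x\sqrt k .
\]
The vectors $S-G$ and $S'-G'$ are i.i.d.\ given $Z$, so their difference has second moment at most $2d$. Expanding that second moment, we find
\[
2\Vsm=\EE\|S-S'\|^2\le2d+8x\sqrt k-x^2\le2d+16k=-16\,\EE\log z(S).
\]

It remains to show that $-\EE\log z(S)\le u(1)/2$. This is a case of a bound of Haussler and Opper \cite{HO}, whose short proof we recall. Let $Y=\int_0^\cdot S\,dt+B$ with $B$ independent of $S$, and let $q(g)=\exp(\frac12\int g\cdot dY-\frac14\|g\|^2)$. The ratio $q(S)/\int q\,d\mu$ has mean one under the product of the laws of $S$ and $Y$. By the entropy inequality, and then Jensen's inequality in $B$,
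\[
I(S;Y)\ge-\EE\log\int\exp\Big(\frac12\int(g-S)\cdot dB-\frac14\|g-S\|^2\Big)\mu(dg)\ge-\EE\log z(S).\qedhere
\]
\end{proof}

\subsection{Filtering}
We start with a scalar Gaussian system whose noise is not a Brownian motion. Let $\tilde B$ be a two-sided Brownian motion and $\chi$ an independent standard normal variable. Set
\[
\zeta_t=\frac{12}5\int_{-\infty}^te^{-(t-r)}d\tilde B_r,\qquad
\xi_t=\frac85\int_t^\infty e^{-4(r-t)}d\tilde B_r,\qquad
M_t=\tilde B_t+\int_0^t(\zeta_r-\xi_r)\,dr .
\]
The signal is $\chi e^t+\xi_t$ and the noise is $M$, so the observation is
\[
O_t=\int_0^t(\chi e^r+\zeta_r)\,dr+\tilde B_t .
\]
Note that $\EE\xi_t^2=8/25$.

\begin{lemma}\label{lem:block}
(a) Let $v(t)$ be the conditional variance of $\chi e^t+\xi_t$ given $\cf^O_t$ and $(\tilde B_r)_{r\le0}$. Then $v(t)\to10$ as $t\to\infty$.

(b) The law of $M$ on $[0,\tau]$ has a density $f$ with respect to Wiener measure, and $\PP(\log f(M)\le\tau+\tau^{2/3})\to1$ as $\tau\to\infty$.
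\end{lemma}

\begin{proof}
(a) Write $b=12/5$. After subtracting the known term $\zeta_0e^{-t}$, we may assume that $\zeta_0=0$. Let $y_t=b\int_0^te^{-(1+b)(t-r)}dO_r$ and $dO'_t=dO_t-y_t\,dt$. Since $dy_t=-y_t\,dt+b\,dO'_t$, the processes $O$ and $O'$ generate the same filtration. We have $(y-\zeta)'=-(1+b)(y-\zeta)+b\chi e^t$, whence
\[
dO'_t=\chi\,\psi(t)\,dt+d\tilde B_t,\qquad\psi(t)=\frac{2e^t+be^{-(1+b)t}}{2+b}.
\]
The conditional variance of $\chi e^t$ is therefore $e^{2t}/(1+\int_0^t\psi^2)$, which tends to $(2+b)^2/2=242/25$. The variable $\xi_t$ is independent of $\chi$ and $(\tilde B_r)_{r\le t}$, and adds $8/25$.

(b) For $\phi\in L^2[0,\tau]$, the variance of $\int\phi\,dM$ is $\frac1{2\pi}\int|\hat\phi|^2\lambda\,d\omega$, where
\[
\lambda(\omega)=\Big|1+\frac{12/5}{1+i\omega}-\frac{8/5}{4-i\omega}\Big|^2
=\Big|\frac{(4+i\omega)(3-i\omega)}{(1+i\omega)(4-i\omega)}\Big|^2=\frac{9+\omega^2}{1+\omega^2}.
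\]
So the covariance operator is the identity plus the operator with kernel $4e^{-|t-s|}$. Its eigenvalues $\lambda_j$ lie in $[1,9]$, and $\sum_j(\lambda_j-1)=4\tau$. Hence $f$ exists, and
\[
\log f(M)=\frac12\sum_j\big((\lambda_j-1)\varepsilon_j^2-\log\lambda_j\big)
\]
with independent standard normal $\varepsilon_j$. This has variance $O(\tau)$ and mean $\frac12\sum_jF(\lambda_j)$, where $F(x)=x-1-\log x\ge0$. The normalized eigenfunctions $e_j$ satisfy $\lambda_j=\frac1{2\pi}\int|\hat e_j|^2\lambda\,d\omega$, and $\sum_j|\hat e_j(\omega)|^2\le\tau$ by Bessel's inequality. Since $F$ is convex,
\[
\frac12\sum_jF(\lambda_j)\le\frac\tau{4\pi}\int_\RR F(\lambda(\omega))\,d\omega=\frac\tau2(4-2)=\tau .
\]
Chebyshev's inequality concludes the proof.
\end{proof}

Among about $e^\tau$ independent Brownian motions, one can select one which looks like $M$, by rejection sampling as in \cite{HJMR}. An anticipating signal can place itself in that coordinate. We chain many such blocks, and let the amplitude $\chi$ of each block encode the coordinate used in the next one. With independent noise, the observer then has to learn these $\tau$ units of information only once.

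\begin{theorem}\label{thm:strict}
We have $C(\theta)\ge\frac{125}{29}\theta^2$. In particular, $C(\theta)>(1+\theta)^2$ for $0.93\le\theta\le1$.
\end{theorem}

\begin{proof}
We first treat $\theta=1$. Fix an integer $L$. All terms $o(1)$ refer to $\tau\to\infty$.

\emph{Step 1: Construction.} Let $\Lambda=\exp(\tau+\tau^{2/3})$, $n=\lceil\tau\Lambda\rceil$ and $T=L\tau$. Let $N^{k,j}$ be the increment process of the $j$-th coordinate of $N$ on the block $[(k-1)\tau,k\tau]$. Given $N$, mark the pairs $(k,j)$ independently, with probabilities $\min(f(N^{k,j}),\Lambda)/\Lambda$. The unconditional probability of a mark is $z/\Lambda$, where $z\le1$ is the Wiener integral of $\min(f,\Lambda)$. By Lemma~\ref{lem:block}(b), $z\ge\PP(f(M)\le\Lambda)\to1$. So each block contains a mark with probability at least $1-e^{-z\tau}\to1$.

If block $k$ contains a mark, choose $J_k$ uniformly among its marked coordinates, and draw $\xi^k$ from the conditional law of $\xi|_{[0,\tau]}$ given $M|_{[0,\tau]}=N^{k,J_k}$. Otherwise choose $J_k$ uniformly in $\{1,\dots,n\}$ and set $\xi^k=0$. By symmetry $J_1,\dots,J_L$ are independent and uniform. Add an independent uniform $J_{L+1}$, and independent variables $U_k$ uniform on $(0,1)$. With $\Phi$ the standard normal distribution function, the variables
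\[
\chi_k=\Phi^{-1}\big((J_{k+1}-U_k)/n\big),\qquad1\le k\le L,
\]
are standard normal. At time $(k-1)\tau+t$, with $0\le t<\tau$, let $S$ equal $\chi_ke^t+\xi^k_t$ in coordinate $J_k$, and zero in the others.

Let $\mathcal A_k$ be generated by the variables $N^{i,j}$, $J_i$, $\xi^i$, $U_i$ with $i<k$, together with the marks of block $k$, the index $J_k$ and the noises $N^{k,j}$ with $j\ne J_k$. Suppose that block $k$ contains a mark. Given $\mathcal A_k$, the path $N^{k,J_k}$ then has density $\min(f,\Lambda)/z$, and $\chi_k$ is independent of $(N^{k,J_k},\xi^k)$. Hence the conditional law of $(\chi_k,N^{k,J_k},\xi^k)$ has density at most $1/z$ with respect to the law of $(\chi,M,\xi)$. In particular these two laws are at total variation distance $\epsilon\le1/z-1=o(1)$, and $\|S\|$ has all exponential moments.

\emph{Step 2: The anticipative error.} The observations before block $k$, and those of block $k$ outside coordinate $J_k$, are $\mathcal A_k$-measurable. Given $\mathcal A_k$, any filter is thus a causal function of the one remaining coordinate. In the Gaussian system of Lemma~\ref{lem:block}, the squared error of such a function at time $t$ exceeds $y$ with probability at least $\PP(v(t)\chi^2>y)$. So in a block with a mark, its conditional mean square error is at least
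\[
\int_0^\infty\big(\PP(v(t)\chi^2>y)-\epsilon\big)^+dy=(1-o(1))\,v(t),
\]
uniformly in $t$. By Lemma~\ref{lem:block}(a), $V\ge(10-o(1))L\tau$.

\emph{Step 3: The classical error.} Both $J_{k+1}$ and $\lfloor n\chi_k\rfloor$ are nondecreasing functions of $\chi_k$, so their sum $K_k$ determines both. This integer has second moment $O(n^2)$, and therefore entropy at most $\log n+O(1)=(1+o(1))\tau$. Let $K=(J_1,K_1,\dots,K_L)$. Define $S^K$ like $S$, with $\chi_k$ replaced by $\lfloor n\chi_k\rfloor/n$ and $\xi^k$ by zero. Since $e^\tau/n\to0$, Lemma~\ref{lem:u}(c) gives
\[
V_0\le\Big(2(L+1)+\frac8{25}L+o(1)\Big)\tau .
\]
Letting $\tau\to\infty$ and then $L\to\infty$, we get $C(1)\ge10/(2+8/25)=125/29$.

\emph{Step 4: Other strengths.} Given any pair $(S,N)$, consider the signal $\theta S$ and the noise $\theta N+\sqrt{1-\theta^2}B$, with $B$ independent. The new observation is $\theta Z+\sqrt{1-\theta^2}B$, so the new optimal error is at least $\theta^2V$. The new classical error is $u(\theta^2)\le V_0$. Hence $C(\theta)\ge\theta^2C(1)$. The last claim follows from $\sqrt{125/29}>2.076$.
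\end{proof}

\section{Application to threshold sensors}\label{sec:sensor}

We return to model \eqref{eq:model}, with $m=n=T=1$ and $a=0$. As in the radar example of \cite{LLT}, the initial condition anticipates the terminal value of the noise:
\begin{equation}\label{eq:sensor}
X_0=\gamma A_1,\qquad N=\theta A+\sqrt{1-\theta^2}\,B .
\end{equation}
This is a Gaussian anticipation, with $\rho_N(t)=\gamma\theta t$.

Let $\phi$ be a step function with finitely many jumps. Take for $h$ a smooth function, bounded by $\sup|\phi|$, which equals $\phi(\cdot/\gamma)$ except within distance $1$ of the jumps of that function. As $\gamma\to\infty$, with probability tending to one, $h(X)$ coincides on $[0,1]$ with the constant signal
\begin{equation}\label{eq:limit}
S_t\equiv\phi(A_1).
\end{equation}
Thus the joint laws of signal and noise converge in total variation. Since signals and optimal estimators are uniformly bounded, $V$, $\Vsm$ and $V_0$ converge to their values for \eqref{eq:limit}. If $\theta<1$, so does the error of the classical filter applied to the anticipative data. Indeed, for each $t$ the numerator and the denominator of the Kallianpur--Striebel formula converge in $L^1$ of Wiener measure, and the law of the limiting observation is absolutely continuous with respect to that measure. It is therefore enough to compute with \eqref{eq:limit}.

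Below, $\varphi$ is the standard normal density and $p=\PP(A_1>r)$, so that $\log(1/p)=r^2/2+O(\log r)$ as $r\to\infty$. The first example is a two-point signal, a type of test case also used in \cite{SG}.

\begin{theorem}\label{thm:lower}
Let $0<\theta\le1$ and $C<(1+\theta)^2$. There are $\gamma$ and a smooth bounded Lipschitz function $h$ such that the model \eqref{eq:sensor} satisfies $V\ge\Vsm>C\,V_0$. The constant in Theorem~\ref{thm:main}(c) is also optimal for every such $\theta$.
\end{theorem}

\begin{proof}
Fix $0<b<b'<1$. Let $E=\{A_1<-r\}$ and $S\equiv(\theta+b)\,r\,\mathbf 1_E$. By Lemma~\ref{lem:u},
\[
V_0\le2H(S)=(1+o(1))\,pr^2 .
\]
The bridge $Z_t-tZ_1=N_t-tN_1$ is independent of $(A_1,B_1)$. Hence $\PP(E|\cf^Z_1)=q(Z_1)$ for some function $q$, and
\[
\Vsm=(\theta+b)^2r^2\,\EE\big[\mathbf 1_E\,(1-q(Z_1))\big].
\]
The measure $\PP(E,\,Z_1\in dz)$ has density at most $\varphi(r)/\theta$. For $z\ge0$, the measure $\PP(E^c,\,Z_1\in dz)$ has density $\varphi(z)\,\PP(A_1\ge-r\,|\,N_1=z)\ge\varphi(z)/2$. Therefore
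\[
\sup_{0\le z\le b'r}q(z)\le\frac{2\varphi(r)}{\theta\,\varphi(b'r)}\longrightarrow0 .
\]
Conditionally on $E$, the variables $Z_1-br=\theta(A_1+r)+\sqrt{1-\theta^2}B_1$ are tight, so $\PP(0\le Z_1\le b'r\,|\,E)\to1$. Thus $\Vsm\sim(\theta+b)^2pr^2$. Take $b$ close to $1$, then $r$ large, then $\gamma$ large.
\end{proof}

Combining this with Theorems~\ref{thm:main}, \ref{thm:smooth} and~\ref{thm:strict}, we obtain:

\begin{cor}
For $0\le\theta\le1/3$ we have $C(\theta)=(1+\theta)^2$. For $1/3<\theta\le1$,
\[
\max\Big\{(1+\theta)^2,\ \frac{125}{29}\theta^2\Big\}\le C(\theta)\le\Big(\theta+\sqrt{\theta^2+8/9}\Big)^2 .
\]
The supremum of $\Vsm/V_0$ over all signals and all couplings is $4$.
\end{cor}

We finish with the cost of ignoring the anticipation, to be compared with Remark~\ref{rem:linear}.

\begin{theorem}\label{thm:classical}
For every $C$ there are $\theta<1$, $\gamma$ and a smooth bounded Lipschitz function $h$ such that, in the model \eqref{eq:sensor}, the classical filter has integrated mean square error greater than $C\,V_0$.
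\end{theorem}

\begin{proof}
Choose $r'$ with $\PP(A_1<-r')=p/r^2$. Let $S\equiv1$ if $A_1>r$, let $S\equiv r$ if $A_1<-r'$, and let $S\equiv0$ otherwise. Then $V_0\le\EE\|S\|^2=2p$. The classical filter at time $t$ is the average of the values $0$, $1$, $r$ with weights proportional to
\[
1-p-p/r^2,\qquad p\,e^{Z_t-t/2},\qquad pr^{-2}e^{rZ_t-r^2t/2}.
\]
Take first $\theta=1$, and let $1-1/r\le t\le1$. The variable $N_t-tN_1$ is independent of $N_1$ and has variance at most $1/r$. So for large $r$ the event
\[
\{r<N_1<r+1,\ |N_t-tN_1|\le1/8\}
\]
has probability at least $p/2$. On this event $S=1$ and $(1+r)t-1/8\le Z_t\le r+3$. The first two weights are then at most $1$, while the logarithm of the third is at least
\[
\log(p/r^2)+\frac{r^2t}2+rt-\frac r8\ge\frac{3r}8-O(\log r).
\]
For large $r$ the filter thus exceeds $1+r/2$, and its squared error exceeds $r^2/4$. Integrating over $t$, the error is at least $pr/8$.

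The filter is a bounded continuous function of $(t,Z_t)$. By dominated convergence its error still exceeds $pr/10\ge(r/20)V_0$ for $\theta<1$ close to $1$. Take $r>20C$ large, then such a $\theta$, then $\gamma$ large.
\end{proof}

\end{document}
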